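\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,bm,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\begin{document}
\def\R{\mathbb{R}}
\def\HH{\mathbb{H}}
\def\O{\Omega}
\def\p{\partial}
\def\ls{\lesssim}
\def\argmin{\mathop{\rm argmin}}
\def\dist{{\rm dist}}
\def\supp{{\rm supp}\,}
\def\bPsi{{\bm\Psi}}
\def\bpsi{{\bm\psi}}
\def\bPhi{{\bm\Phi}}
\def\bXi{{\bm\Xi}}
\def\bT{{\bm\Theta}}
\def\bmu{{\bm\mu}}
\def\bw{{\bm w}}
\def\cS{\mathcal{S}}
\def\cL{\mathcal{L}}
\def\cJ{\mathcal{J}}
\title[Derivative Constraints in Two and Three Dimensions]
{Sharp Sobolev Exponents for an Elliptic Optimal Control Problem with
Pointwise Derivative Constraints in Two and Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
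\begin{abstract}
Brenner, Sung and Wollner proved that the optimal state of a one dimensional
elliptic control problem belongs to $H^3$ when its derivative is bounded above
by an $H^2$ function, and they asked what happens in higher dimensions. We
treat smooth domains in dimension $d=2,3$, with an $H^1$ source, componentwise
upper bounds for the gradient in $W^{2,p}$ ($2\le p<\infty$), and a Slater
condition. The optimal state belongs to $H^s$ for every $s<3-(d-1)/(2p)$, up
to the boundary if $d=2$ or $p=2$, and in the interior otherwise. An example
shows that this fails for every $s>3-(d-1)/(2p)$. For bounds in $H^2$, the
exponent $3$ therefore becomes $11/4$ in two dimensions and $5/2$ in three
dimensions. The endpoints are left open.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:Introduction}
Let $\O\subset\R^d$ ($d=2,3$) be a bounded domain with $C^\infty$ boundary,
$y_d\in L_2(\O)$ and $\beta>0$. We study the solution
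\begin{equation}\label{eq:OCP}
 (\bar y,\bar u)=\argmin_{(y,u)}\frac12\big(\|y-y_d\|_{L_2(\O)}^2
 +\beta\|u\|_{L_2(\O)}^2\big),
\end{equation}
where $(y,u)\in H^1_0(\O)\times L_2(\O)$ is subject to
\begin{equation}\label{eq:Constraints}
 -\Delta y=u+f\quad\text{in }\O,\qquad \nabla y\le\bPsi\quad\text{a.e. in }\O.
\end{equation}
Inequalities between vectors are understood componentwise. The data satisfy
\begin{equation}\label{eq:Data}
 f\in H^1(\O),\qquad \bPsi\in[W^{2,p}(\O)]^d,\qquad 2\le p<\infty,
\end{equation}
and there is a function $y_0\in C^\infty(\bar\O)$ such that
\begin{equation}\label{eq:Slater}
 y_0=0\quad\text{on }\p\O,\qquad \p y_0/\p x_i<\Psi_i\quad\text{on }\bar\O
 \quad(1\le i\le d).
\end{equation}

\begin{remark}\rm
On an interval, the Slater condition \eqref{eq:Slater} says that the bound has
positive integral. In that case, and with $p=2$, Brenner, Sung and Wollner
\cite[Theorem~2.1 and Corollary~2.2]{BSW} proved that $\bar y\in H^3$. The
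extension to \eqref{eq:OCP}--\eqref{eq:Data} with $p=2$ is posed as an open
problem in \cite[Section~5]{BSW}; see also \cite[Section~5]{BSW1}.
\end{remark}

Put $V=H^2(\O)\cap H^1_0(\O)$ and $K=\{z\in V:\nabla z\le\bPsi\}$. After the
control is eliminated, $\bar y$ is the unique element of $K$ for which
\begin{equation}\label{eq:VI}
 \beta\int_\O(\Delta\bar y+f)\Delta(z-\bar y)\,dx
 +\int_\O(\bar y-y_d)(z-\bar y)\,dx\ge0\qquad\forall\,z\in K.
\end{equation}

\begin{remark}\rm
Optimality conditions for gradient constraints can be found in \cite{CF}. The
fractional regularity used for $d\ge2$ in \cite{OW,PS} rests on the multiplier
being a measure, together with an $L_r$ cost ($r>d$) or pointwise bounds for
the control. For \eqref{eq:VI}, the embedding of measures into
$H^{-d/2-\epsilon}$ leads only to the exponent $3-d/2-\epsilon$. This is the
exponent $5/2-\epsilon$ of \cite{BSW1} if $d=1$, and it is below $2$ if
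$d\ge2$.
\end{remark}

The aim of this paper is to identify
\begin{equation}\label{eq:sp}
 s_p=3-\frac{d-1}{2p}
\end{equation}
as the limit of regularity under \eqref{eq:Data}--\eqref{eq:Slater}.
Theorem~\ref{thm:Main} states that $\bar y\in H^s_{\rm loc}(\O)$ for all
$s<s_p$, and that $\bar y\in H^s(\O)$ for these $s$ if $d=2$ or $p=2$.
Theorem~\ref{thm:Sharp} provides data for which
$\bar y\notin H^s_{\rm loc}(\O)$ for all $s>s_p$. For $d=1$, formula
\eqref{eq:sp} returns the exponent of \cite{BSW}. For $d=2,3$, no finite $p$
guarantees $H^3$ regularity.

\begin{remark}\rm
Comparing the solution of a variational inequality with a regularization of
itself is a classical method, used by Brezis and Stampacchia \cite{BS} and,
with difference quotients, by Frehse \cite{Frehse} for the biharmonic obstacle
problem. That a multiplier can be better than a general measure was shown for
bounds on the state by Casas, Mateos and Vexler \cite{CMV}. Here we test with
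nonlinear functions of the state to show that the multiplier is, in a mean
square sense, essentially no more concentrated than length on a curve. This is
the origin of the number $d-1$ in \eqref{eq:sp}.
\end{remark}

Section~\ref{sec:Multiplier} contains the estimates for the multiplier, and
Section~\ref{sec:Regularity} derives the regularity of $\bar y$ from them. The
example is given in Section~\ref{sec:Example}, and
Section~\ref{sec:Conclusions} lists the cases that remain open.

\section{The Lagrange Multiplier}\label{sec:Multiplier}
We write $a\ls b$ for $a\le Cb$. The positive constants $c,C$ may depend on the
data, on fixed exponents and on fixed cutoff functions, but not on length
scales or points. An estimate containing $\epsilon$ holds for every
$\epsilon>0$. Unless stated otherwise, sums over a scale $r$ run over integer
powers of $2$.

\subsection{The Karush-Kuhn-Tucker Conditions}
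Let $y_1\in V$ solve $\beta\Delta y_1=\bar y-y_d$. Throughout
Sections~\ref{sec:Multiplier} and \ref{sec:Regularity} we use the notation
\begin{gather*}
 y=\bar y-y_0,\qquad \bpsi=\bPsi-\nabla y_0,\qquad
 F=f+y_1+\Delta y_0\in H^1(\O),\\
 u=-(\Delta y+F),\qquad \bw=\bpsi-\nabla y\ge{\bf 0}.
\end{gather*}
By \eqref{eq:VI}, $y$ minimizes $\frac12\|\Delta z+F\|_{L_2(\O)}^2$ among the
$z\in V$ with $\nabla z\le\bpsi$. In view of \eqref{eq:Slater}, we may multiply
$y$, $\bpsi$ and $F$ by one positive constant and assume that
\begin{equation}\label{eq:Normal}
 \psi_i\ge2\quad\text{on }\bar\O\qquad(1\le i\le d).
\end{equation}
Since $\nabla y$ is not known to be continuous, we state the optimality
conditions in the following form.

\begin{lemma}\label{lem:KKT}
There is a vector $\bmu$ of finite nonnegative Borel measures on $\bar\O$ such
that
\begin{equation}\label{eq:KKT}
 \int_\O u\,\Delta z\,dx\le\int_{\bar\O}\bPhi\cdot d\bmu
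\end{equation}
whenever $z\in V$, $\bPhi\in[C(\bar\O)]^d$ and $\nabla z\le\lambda\bw+\bPhi$
a.e. for some number $\lambda\ge0$.
\end{lemma}
\begin{proof}
The function
$$
 \mathcal V(\bPhi)=\inf\big\{\tfrac12\|\Delta z+F\|_{L_2(\O)}^2:\,
 z\in V,\ \nabla z\le\bpsi+\bPhi\big\}\in[0,\infty]
$$
is convex on $[C(\bar\O)]^d$. It is bounded on the unit ball, where $z=0$ is
feasible. Hence it is continuous at ${\bf 0}$ and has a subgradient $-\bmu$
there \cite[Chapter~I]{ET}. For $z$ and $\bPhi$ as in the statement and small
$t>0$, we have $\nabla(y+tz)\le\bpsi+t\bPhi$, and so
$$
 \tfrac12\|u-t\Delta z\|_{L_2(\O)}^2\ge\mathcal V(t\bPhi)
 \ge\tfrac12\|u\|_{L_2(\O)}^2-t\int_{\bar\O}\bPhi\cdot d\bmu .
$$
Letting $t\downarrow0$ gives \eqref{eq:KKT}. The choice $z=0$,
$\bPhi\ge{\bf 0}$ shows that $\bmu\ge{\bf 0}$.
\end{proof}

\subsection{Local Averages}
Let $\nu=\mu_1+\dots+\mu_d$. For $x\in\bar\O$, let $B_r(x)$ be the part of
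$\bar\O$ within distance $r$ of $x$. An \emph{$r$-cube} is a half-open cube of
the grid $r\mathbb Z^d$ that meets $\bar\O$. We define
$$
 A_rg(x)=r^{-d/2}\|g\|_{L_2(B_r(x))},\qquad
 M(r)=\Big(r^{-d}\sum_{r\text{-cubes }Q}\nu(Q)^2\Big)^{1/2}.
$$
Then $M(r)\ls r^{-d/2}$, and $M$ takes comparable values at comparable scales.
If $0\le\sigma<1$ and the balls $B_j$ have radius comparable to $r$ and bounded
overlap, the double integral form of the $H^\sigma$ norm gives
\begin{equation}\label{eq:Osc}
 \sum_j\min_{a\in\R}\|g-a\|_{L_2(B_j)}^2\ls r^{2\sigma}\|g\|_{H^\sigma}^2 .
\end{equation}

\begin{lemma}\label{lem:Averages}
For $0<h\le1$, $2\le q<\infty$ and $0\le\sigma<1$,
\begin{align}
 \int A_hg\,d\nu&\ls M(h)^{2/q}\|g\|_{L_q(\O)},\label{eq:Av1}\\
 \int A_hg\,d\nu&\ls\Big(1+\sum_{h\le r\le1}r^\sigma M(r)\Big)
 \|g\|_{H^\sigma(\O)}.\label{eq:Av2}
\end{align}
\end{lemma}
\begin{proof}
The numbers $\sup_QA_hg$, indexed by the $h$-cubes, have $\ell_q$ norm
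$\ls h^{-d/q}\|g\|_{L_q}$. By interpolation between $\ell_1$ and $\ell_2$, the
numbers $\nu(Q)$ have $\ell_{q/(q-1)}$ norm $\ls(h^dM(h)^2)^{1/q}$. This proves
\eqref{eq:Av1}. Comparing means over consecutive balls, we find
$$
 A_hg(x)\ls\|g\|_{L_2(\O)}+\sum_{h\le r\le1}\min_{a\in\R}A_r(g-a)(x).
$$
By \eqref{eq:Osc} and the Cauchy-Schwarz inequality, the term with index $r$
has $\nu$-integral $\ls r^\sigma M(r)\|g\|_{H^\sigma}$.
\end{proof}

We call $\gamma\in(0,\frac12]$ \emph{admissible} if
\begin{equation}\label{eq:Admissible}
 A_r(D^2y)(x)\ls r^{-1-\gamma}\qquad\forall\,x\in\bar\O,\ 0<r\le1.
\end{equation}
Since $y\in H^2(\O)$, every $\gamma$ is admissible if $d=2$, and
$\gamma=\frac12$ is admissible if $d=3$. If \eqref{eq:Admissible} holds, the
means of $\nabla y$ over $B_r(x)$ and $B_{2r}(x)$ differ by $O(r^{-\gamma})$.
The Sobolev-Poincar\'e and Morrey inequalities then yield
\begin{equation}\label{eq:Morrey}
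 \|\nabla y\|_{L_4(B_r(x))}\ls r^{d/4-\gamma},\qquad
 |y(x)-y(\tilde x)|\ls|x-\tilde x|^{1-\gamma}.
\end{equation}

\subsection{The Multiplier between Level Sets}
\begin{lemma}\label{lem:Level}
Fix $C_0\ge1$ and an admissible $\gamma$. Let $0<\rho\le1$, let
$E\subset\bar\O$ be finite and nonempty, let $I$ be an interval of length at
most $C_0\rho$, and put
$$
 \Sigma=\{x\in\bar\O:\,\dist(x,E)\le C_0\rho,\ y(x)\in I\}.
$$
Then, with constants independent of $\rho$, $E$ and $I$,
\begin{equation}\label{eq:Level}
 \nu(\Sigma)\ls\rho\sum_{c\rho\le r\le C}r^{d/2-2-2\gamma}
 \sum_{Q\in\mathcal Q_r}\|u\|_{L_2(3Q\cap\O)},
\end{equation}
where $\mathcal Q_r$ consists of the $r$-cubes within distance $Cr$ of $E$. If
$\dist(0,I)\ge\rho$, each norm can be replaced by
$\min_{a\in\R}\|u-a\|_{L_2(3Q\cap\O)}$.
\end{lemma}
\begin{proof}
There is a function $N\in C^\infty(\R^d)$, comparable to $\rho+\dist(\cdot,E)$,
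with $|\nabla N|\le1$ and $|D^2N|\ls1/N$. Indeed, we can take a small multiple
of the regularized distance \cite[Chapter~VI, Section~2]{Stein} from $(x,\rho)$
to $E\times\{0\}$ in $\R^{d+1}$. Choose $\rho_1<\rho$, comparable to $\rho$,
with $4\rho_1\le N$.

The interval $I$ is covered by boundedly many intervals of the forms
$[-\rho_1,\rho_1]$ and $\pm[k+\rho_1,k+2\rho_1]$ with $k\ge0$. The first form is
not needed if $\dist(0,I)\ge\rho$. We may thus assume that $I$ is one of these
intervals, and we define $\chi=g(s)$ with a smooth nondecreasing $g$ as follows.
\begin{itemize}
\item If $I=[-\rho_1,\rho_1]$, then $s=y/N$ and $\{g'>0\}=(-1,1)$.
\item If $I=\pm[k+\rho_1,k+2\rho_1]$, then $s=(y\mp k)/N$ and
$\{g'>0\}=\pm(0,1)$.
\end{itemize}
In both cases we require $g(0)=0$. Then $g'(s)\ge c$ on $\Sigma$, and
$\chi\in V$ because $y\in V\cap W^{1,4}(\O)$. In the second case $g'(s)$ also
vanishes on $\p\O$, so that $\chi\in H^2_0(\O)$.

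Let ${\bf 1}=(1,\dots,1)$. By \eqref{eq:Normal},
$$
 \nabla\chi=\frac{g'(s)}N(\bpsi-\bw-s\nabla N)\ge\frac{g'(s)}N({\bf 1}-\bw).
$$
Lemma~\ref{lem:KKT} therefore applies to $z=-\chi$ and the continuous field
$\bPhi=-(g'(s)/N){\bf 1}$. It gives
\begin{equation}\label{eq:Test}
 \rho^{-1}\nu(\Sigma)\ls\int\frac{g'(s)}N\,d\nu\le\int_\O u\,\Delta\chi\,dx .
\end{equation}

Take a dyadic partition of unity in the variable $N$, and multiply its member
at scale $r$ by a partition of unity associated with the $r$-cubes. This
produces a partition of unity $\{\zeta_Q\}$ on $\bar\O$, indexed by
$Q\in\mathcal Q_r$ and $c\rho\le r\le C$, such that $\supp\zeta_Q\subset3Q$,
$|D^j\zeta_Q|\ls r^{-j}$ for $j\le2$, and $N$ is comparable to $r$ on
$\supp\zeta_Q$. Consequently
$$
 |\Delta(\zeta_Q\chi)|\ls r^{-1}|\Delta y|+r^{-2}(1+|\nabla y|^2),
$$
and $\|\Delta(\zeta_Q\chi)\|_{L_2(\O)}\ls r^{d/2-2-2\gamma}$ by
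\eqref{eq:Admissible} and \eqref{eq:Morrey}. Inserting $\chi=\sum\zeta_Q\chi$ in
\eqref{eq:Test} proves \eqref{eq:Level}. If $\chi\in H^2_0(\O)$, each
$\Delta(\zeta_Q\chi)$ has integral zero, which proves the last assertion.
\end{proof}

Taking $E=\{x\}$ and using \eqref{eq:Morrey}, we obtain
\begin{equation}\label{eq:Ball}
 \nu(B_{2h}(x))\ls\rho\sum_{c\rho\le r\le C}r^{d-2-2\gamma}A_ru(x),
 \qquad\rho=h^{1-\gamma}.
\end{equation}
The next estimate concerns the part of $\nu$ that lies near $\p\O$ but not on
it.

\begin{lemma}\label{lem:Layer}
Suppose that every $\gamma\in(0,\frac12]$ is admissible and that
$u\in H^\sigma(\O)$, where $0\le\sigma<2-d/2$ and $\sigma\ne\frac12$. Then, for
$0<R\le1$,
\begin{equation}\label{eq:Layer}
 \Big(\sum_Q\nu(Q\cap\O)^2\Big)^{1/2}\ls R^{d/2+\sigma-1-\epsilon},
\end{equation}
where $Q$ runs over the $R$-cubes within distance $C_0R$ of $\p\O$.
\end{lemma}
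\begin{proof}
We may assume that $R$ is small. If $E$ has $n$ points, then $\mathcal Q_r$ has
$O(n)$ members. Lemma~\ref{lem:Level} and the Cauchy-Schwarz inequality give
\begin{equation}\label{eq:nPoints}
 \nu(\Sigma)\ls n^{1/2}\rho\sum_{r\ge c\rho}r^{d/2-2-2\gamma+\sigma}
 \ls n^{1/2}\rho^{d/2+\sigma-1-2\gamma}
\end{equation}
in two situations. The first is that $\sigma<\frac12$ and $E$ lies within
distance $C\rho$ of $\p\O$. Here we use Hardy's inequality
$\|\dist(\cdot,\p\O)^{-\sigma}u\|_{L_2}\ls\|u\|_{H^\sigma}$
\cite[Chapter~1, Section~11]{LM}. The second is that $\dist(0,I)\ge\rho$, and
here we use \eqref{eq:Osc}.

Let $\sigma<\frac12$. On the cubes in \eqref{eq:Layer} we have
$|y|\ls R^{1-\gamma}$. By \eqref{eq:nPoints} with $\rho=R^{1-\gamma}$ and small
$\gamma$, any $n$ of them have total mass $\ls n^{1/2}R^{d/2+\sigma-1-\epsilon}$.
The $n$-th largest mass is therefore $\ls n^{-1/2}R^{d/2+\sigma-1-\epsilon}$.
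Summing the squares over $n\ls R^{-d}$ costs only a logarithm, and
\eqref{eq:Layer} follows.

Let $\sigma>\frac12$. Then $d=2$ and $y\in H^{2+\sigma}(\O)\subset C^1(\bar\O)$.
Lemma~\ref{lem:KKT} with $z=0$ and $\bPhi=-\bw$ gives $\int\bw\cdot d\bmu=0$.
Hence $|\nabla y|\ge2$ on $\supp\nu$. Since $\nabla y$ is uniformly continuous
and is normal to the boundary on $\p\O$, it follows that
$\rho\le|y|\le C\rho$ on
$$
 T_\rho=\{x\in\supp\nu:\,\rho\le\dist(x,\p\O)<2\rho\}
$$
for small $\rho$. The second case of \eqref{eq:nPoints} and the same
rearrangement show that the masses of $T_\rho$ in the $\rho$-cubes have
$\ell_2$ norm $\ls\rho^{\sigma-\epsilon}$. For $\rho\ls R$, the part of $T_\rho$
in an $R$-cube is covered by $O(R/\rho)$ such cubes. Thus, for
$\epsilon<\sigma-\frac12$, the left-hand side of \eqref{eq:Layer} is bounded by
a multiple of the dyadic sum
$\sum_{\rho\le CR}(R/\rho)^{1/2}\rho^{\sigma-\epsilon}\ls R^{\sigma-\epsilon}$.
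\end{proof}

\section{The Regularity of $\bar y$}\label{sec:Regularity}
We work in smooth local coordinates $\xi=(\xi',t)\in\HH$. In a boundary chart,
$\HH=\R^{d-1}\times[0,\infty)$ and $\p\O$ corresponds to $t=0$. In an interior
chart, $\HH=\R^d$ and conditions at $t=0$ are to be ignored. The symbols $\p_j$
denote derivatives in $\xi$, with $\p_d=\p_t$, and $\nabla=b\nabla_\xi$ for a
smooth matrix $b$. An unmarked norm is that of $L_2$.

Let $\eta\ge0$ be smooth with compact support in the chart. We put $Y=\eta y$,
extended by zero to $\HH$, and
$$
 G=\sum_{|\alpha|\le2}\big(|D^\alpha y|+|D^\alpha\bpsi|\big),\qquad
 \Lambda(\ell)=\ell^2+\ell^2\int_{\supp\eta}A_{C\ell}G\,d\nu .
$$
The scales $h\le\ell$ are assumed to be small.

\subsection{An Abstract Estimate}
Let $\phi$ be a smooth even probability density on $\R$, supported in $[-1,1]$
and nonincreasing on $[0,1]$, and let $\phi_h=h^{-1}\phi(\cdot/h)$. We denote by
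$P_\ell$ the convolution in $\xi'$ with the measure
$d\pi_\ell(e)=\prod_{j<d}\phi_\ell(e_j)\,de$. In a boundary chart we also use an
operator in the variable $t$. Extend $g$ by $\tilde g(-t)=2g(0)-g(t)$ and set
\begin{equation}\label{eq:S}
 S_hg(t)=(\phi_h*\tilde g)(t)
 =\int_0^\infty[\phi_h(t-s)-\phi_h(t+s)]g(s)\,ds+2g(0)\int_t^\infty\phi_h\,ds .
\end{equation}
Note that $S_hg=g$ at $t=0$.

Let $\cS$ be $P_\ell$ or $S_hP_\ell$. This operator preserves nonnegativity,
reproduces affine functions, and maps $H^1(\HH)$ into continuous functions. The
value $\cS g(\xi)$ is a convex combination of averages of $g$ over pieces of
hyperplanes $t={\rm const}$ within distance $C\ell$ of $\xi$, with densities
$\ls\ell^{1-d}$. The scaled Sobolev, trace and Poincar\'e inequalities imply, for
$\xi\in\supp\eta$,
\begin{equation}\label{eq:SEst}
 |(\cS-1)g(\xi)|\ls\ell^2A_{C\ell}(D_\xi^2g)(\xi),\qquad
 \cS|g-\bar g|(\xi)\ls\ell A_{C\ell}(\nabla_\xi g)(\xi),
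\end{equation}
where $\bar g$ is the mean of $g$ over $(\xi+[-\ell,\ell]^d)\cap\HH$.

\begin{lemma}\label{lem:Abstract}
Suppose that $Z\in H^2(\HH)$ vanishes at $t=0$ and that
$\nabla_\xi Z=(\cS-1)\nabla_\xi Y+\bXi$ with $\bXi$ continuous. Then
$$
 \int_\O u\,\Delta(\eta Z)\,dx\ls\Lambda(\ell)
 +\int_{\supp\eta}(|Z|+|\bXi|)\,d\nu .
$$
\end{lemma}
\begin{proof}
We have $b\nabla_\xi Y={\bm W}-\eta\bw$ with
${\bm W}=\eta\bpsi+y\nabla\eta\in H^2$. Since $\cS(\eta\bw)\ge{\bf 0}$, it
follows that $\nabla(\eta Z)\le\eta^2\bw+\bPhi$, where
$$
 \bPhi=Z\nabla\eta+\eta\big[b\,\bXi+(\cS-1){\bm W}
 +b\,\cS\nabla_\xi Y-\cS(b\nabla_\xi Y)\big]
$$
is continuous. By \eqref{eq:SEst}, $|(\cS-1){\bm W}|\ls\ell^2A_{C\ell}G$. With
$g=\nabla_\xi Y$, the last two terms in the bracket equal
$$
 \cS\big[(b(\xi)-b)(g-\bar g)\big](\xi)-\big[(\cS-1)b\big](\xi)\,\bar g
$$
at the point $\xi$. This is also $O(\ell^2A_{C\ell}G)$ by \eqref{eq:SEst}. Now
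apply Lemma~\ref{lem:KKT}.
\end{proof}

Write $dx=\cJ d\xi$, and let $\cL=\sum a_{jk}\p_j\p_k$ be the principal part of
$\Delta$ in the chart. The product rule shows that, for $Z\in H^2(\HH)$,
\begin{equation}\label{eq:Energy}
 \int_\O u\,\Delta(\eta Z)\,dx
 =-\int_\HH\cJ(\cL Y+F_1)\,\cL Z\,d\xi+O(\|Z\|_{H^1}),
\end{equation}
where $F_1=\eta F+\eta\Delta y-\cL Y$ belongs to $H^1(\HH)$ and vanishes outside
$\supp\eta$.

\subsection{Tangential Regularity}
Let $\delta_eg=g(\cdot+e)-g$. Then
$(P_\ell-1)Y=-\frac12\int\delta_{-e}\delta_eY\,d\pi_\ell(e)$. We insert this in
\eqref{eq:Energy} and move $\delta_{-e}$ to the other factor, where it becomes
$\delta_e$. For tangential $e$ with $|e|\ls\ell$ we have
\begin{gather*}
 \big\|\delta_e[\cJ a_{jk}(\cL Y+F_1)]-\cJ a_{jk}\cL\delta_eY\big\|\ls\ell,
 \qquad\|\delta_{-e}\delta_eY\|_{H^1}\ls\ell\|\delta_eY\|_{H^2},\\
 \|\delta_eY\|_{H^2}\ls\|\cL\delta_eY\|+\ell .
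\end{gather*}
The last inequality is the $H^2$ estimate for the Dirichlet problem. Hence
\begin{equation}\label{eq:TanLower}
 \int_\O u\,\Delta[\eta(P_\ell-1)Y]\,dx
 \ge c\int\|\delta_eY\|_{H^2}^2\,d\pi_\ell(e)-C\ell^2 .
\end{equation}

\begin{lemma}\label{lem:Tangential}
If $\Lambda(\ell)\ls\ell^{2\tau}$ with $0<\tau<1$, then
$\|(P_\ell-1)Y\|_{H^2}\ls\ell^\tau$, and the derivatives of $Y$ of order at most
two belong to $L_2(dt;H^\sigma(\R^{d-1}))$ for all $\sigma<\tau$. In an interior
chart, $Y\in H^{2+\sigma}(\R^d)$ for all $\sigma<\tau$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:Abstract} with $\cS=P_\ell$, $Z=(P_\ell-1)Y$ and
$\bXi={\bf 0}$. By \eqref{eq:SEst} and \eqref{eq:TanLower},
$\int\|\delta_eY\|_{H^2}^2\,d\pi_\ell(e)\ls\ell^{2\tau}$. The first two
assertions follow from Jensen's inequality and Plancherel's theorem. In an
interior chart any coordinate can play the role of $t$.
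\end{proof}

\subsection{Normal Regularity}
\begin{lemma}\label{lem:Normal}
Suppose that every $\gamma\in(0,\frac12]$ is admissible, that $0<\tau<2-d/2$,
and that $\Lambda(\ell)\ls\ell^{2\tau}$ for every chart and cutoff function.
Then $y\in H^{2+\sigma}(\O)$ for all $\sigma<\tau$.
\end{lemma}
\begin{proof}
Assume that $y\in H^{2+\sigma}(\O)$ for some $\sigma\in[0,\tau)$ with
$\sigma\ne\frac12$, and fix a boundary chart. Let $U\in H^\sigma(\R^d)$ be the
even extension of $\p_t^2Y$, and let $\delta_s$ now denote a difference in $t$.
We will prove that
\begin{equation}\label{eq:NormalEst}
 \int\phi_h(s)\|\delta_sU\|^2ds\ls\ell^{2\tau}+h^\sigma\ell^\tau
 +\omega h^{1+\sigma-\epsilon},\qquad\omega=(h\ell)^{(\sigma-1)/2}.
\end{equation}
Note that $1\le\ell^{\sigma-1}\le\omega\le h^{\sigma-1}$. By Plancherel's
theorem,
\begin{equation}\label{eq:PU}
 \|\p_{\xi'}^\alpha P_\ell U\|\ls\ell^{\sigma-|\alpha|}\qquad(|\alpha|\ge1).
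\end{equation}

\smallskip\noindent{\it Step 1: the test function.}
Let $\kappa(t)=\int_{|t|}^\infty(s-|t|)\phi(s)\,ds$ and
$\kappa_h=h^{-1}\kappa(\cdot/h)$. The function $\kappa$ is even, Lipschitz and
supported in $[-1,1]$, and $h^2\kappa_h''*g=\phi_h*g-g$. Here and below $*$ acts
in $t$. The function
$$
 Z_0=h^2\kappa_h*P_\ell U\in H^2(\R^d)
$$
is even in $t$. For the extension in \eqref{eq:S}, $\tilde g'$ is the even
extension of $g'$ and $\tilde g''$ is the odd extension of $g''$. Therefore
\begin{equation}\label{eq:Z0}
 \nabla_\xi Z_0=(S_h-1)P_\ell\nabla_\xi Y+\bT\qquad\text{on }\HH,
\end{equation}
where $\Theta_d=0$ and
$$
 \Theta_j(\xi',t)=2h^2\int_0^\infty\kappa_h(t+s)\,\p_jP_\ell U(\xi',s)\,ds
 \qquad(j<d).
$$

Next we remove the boundary values of $Z_0$. Let $r$ run through
$h,2h,4h,\dots,r_*$, where $\frac12<r_*\le1$, and put $R=\max(r,\ell)$ and
$U_r=\kappa_r*P_RU$. Define $g_r=(U_r-U_{2r})(\cdot,0)$ for $r<r_*$ and
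$g_{r_*}=U_{r_*}(\cdot,0)$. With $\zeta\in C_c^\infty(-1,1)$ equal to $1$ near
$0$, set
$$
 X_r=g_r(\xi')\zeta(t/R),\qquad X=\sum_rX_r,\qquad Z_1=Z_0-h^2X .
$$
At $t=0$ we have $Z_0=h^2X$ and $\p_tZ_0=\p_tX=0$. Thus $Z_1\in H^2_0(\HH)$. By
\eqref{eq:Z0}, the function
$$
 Z=(P_\ell-1)Y+Z_1
$$
satisfies the hypotheses of Lemma~\ref{lem:Abstract} with $\cS=S_hP_\ell$ and
$\bXi=\bT-h^2\nabla_\xi X$. Moreover
$\bXi=\nabla_\xi Z_1-(S_h-1)P_\ell\nabla_\xi Y$ vanishes at $t=0$.

\smallskip\noindent{\it Step 2: the upper bound.}
For a continuous $g$ on $\HH$ that vanishes for $t>R$, let
$$
 [g]_R^2=R^d\sum_{Q'}\sup_{Q'\times[0,R]}|g|^2,
$$
where $Q'$ runs over the cubes of the grid $R\mathbb Z^{d-1}$. Then
$\|g\|\le[g]_R$, and Lemma~\ref{lem:Layer} gives, for $h\le R\le1$,
\begin{equation}\label{eq:Pairing}
 \int_{\supp\eta\cap\{t>0\}}|g|\,d\nu\ls R^{\sigma-1-\epsilon}[g]_R
 \le h^{\sigma-1-\epsilon}[g]_R .
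\end{equation}
We claim that
\begin{equation}\label{eq:Xr}
 [\p^\alpha X_r]_R\ls R^{1/2-|\alpha|}r^{\sigma-1/2}\qquad(|\alpha|\le2).
\end{equation}
If $2r\le\ell$, then $R=\ell$ and $g_r=P_\ell g$ with
$g=\int(\kappa_r-\kappa_{2r})(s)U(\cdot,s)\,ds$. This kernel has mean zero, so
its $H^{-\sigma}(\R)$ norm, and hence $\|g\|_{L_2(\R^{d-1})}$, is
$\ls r^{\sigma-1/2}$. Also
$\sup_{Q'}|\p_{\xi'}^\alpha P_\ell g|\ls
\ell^{-|\alpha|-(d-1)/2}\|g\|_{L_2(3Q')}$, and \eqref{eq:Xr} follows. If
$2r>\ell$ and $r<r_*$, then $R$ is comparable to $r$, and $\p_{\xi'}^\alpha g_r$
is the integral of $U$ against a kernel of mean zero, of size
$O(r^{-d-|\alpha|})$, supported in a ball of radius $Cr$. In this case
\eqref{eq:Xr} follows from \eqref{eq:Osc}. For $r=r_*$ it follows from
$U\in L_2$.

Since $(r/R)^{1/2}\le(r/\ell)^{(1-\sigma)/2}$, we have
$\sum_rR^{-1/2}r^{\sigma-1/2}\ls\omega$. Consequently
\begin{equation}\label{eq:X}
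 \sum_r\big([X_r]_R+[\nabla_\xi X_r]_R\big)+\|X\|_{H^1}+h\|X\|_{H^2}\ls\omega .
\end{equation}
The field $\bT$ vanishes for $t>h$, and
$|\bT|^2\ls h^3\int_0^h|\nabla_{\xi'}P_\ell U(\xi',s)|^2ds$. The scaled Sobolev
inequality on the cubes $Q'$ and \eqref{eq:PU} yield
\begin{equation}\label{eq:Theta}
 [\bT]_h\ls h^2\sum_{|\alpha|\le2}h^{|\alpha|}
 \|\p_{\xi'}^\alpha\nabla_{\xi'}P_\ell U\|\ls h^2\ell^{\sigma-1}\le h^2\omega .
\end{equation}
On $\supp\eta$, the Cauchy-Schwarz inequality gives
$|Z_0|\ls h^{3/2}\ell^{1/2}A_{C\ell}G$. With \eqref{eq:SEst} we get
$|Z|\ls\ell^2A_{C\ell}G+h^2|X|$ there. As $Z$ and $\bXi$ vanish at $t=0$,
Lemma~\ref{lem:Abstract}, \eqref{eq:Pairing}, \eqref{eq:X} and \eqref{eq:Theta}
imply
\begin{equation}\label{eq:Upper}
 \int_\O u\,\Delta(\eta Z)\,dx\ls\ell^{2\tau}+\omega h^{1+\sigma-\epsilon}.
\end{equation}

\smallskip\noindent{\it Step 3: the lower bound.}
By \eqref{eq:TanLower}, $(P_\ell-1)Y$ contributes at least $-C\ell^2$ to the
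left-hand side of \eqref{eq:Upper}. For $Z_1$ we use \eqref{eq:Energy}.
Plancherel's theorem gives $\|\p_tZ_0\|\ls h^{1+\sigma}$, so that
$\|Z_1\|_{H^1}\ls h^{1+\sigma}$ by \eqref{eq:PU} and \eqref{eq:X}. The term
containing $F_1$ is $O(\|Z_1\|_{H^1})$ after an integration by parts.

Any $g\in H^\sigma(\HH)$ is the sum of a function with $L_2$ norm
$\ls h^\sigma\|g\|_{H^\sigma}$ and a function with $H^1$ norm
$\ls h^{\sigma-1}\|g\|_{H^\sigma}$. Hence
\begin{equation}\label{eq:Dual}
 \Big|\int_\HH g\,\p_kq\,d\xi\Big|\ls h^{\sigma-1}\|g\|_{H^\sigma}
 \big(\|q\|+h\|\nabla_\xi q\|\big)\qquad\forall\,q\in H^1_0(\HH).
\end{equation}
For $q=\p_jZ_1$ with $j<d$, and for $q=h^2\p_tX$, the last factor is
$\ls h^2\omega$. This follows from \eqref{eq:PU}, \eqref{eq:X} and
$\|\kappa_h'\|_{L_1}\ls1/h$.

Now expand $\int\cJ\,\cL Y\cL Z_1\,d\xi$. By \eqref{eq:Dual}, every term in which
$Z_1$ carries a tangential derivative is $O(\omega h^{1+\sigma})$. The same holds
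if $Y$ carries a tangential derivative. Indeed, for $j<d$ and a smooth
coefficient $g$, two integrations by parts give
$$
 \int_\HH g\,\p_j\p_kY\,\p_t^2Z_1\,d\xi
 =\int_\HH g\,\p_t\p_kY\,\p_t\p_jZ_1\,d\xi+O(\|Z_1\|_{H^1}).
$$
There remains $\int_\HH aU\p_t^2Z_1\,d\xi$ with $a=\cJ a_{dd}^2$, and here the
part coming from $X$ is $O(\omega h^{1+\sigma})$ by \eqref{eq:Dual}. Extend $a$
from $\supp\eta$ to a bounded Lipschitz function on $\R^d$ that is even in $t$
and has a positive lower bound. We have shown that
$$
 \int_\O u\,\Delta(\eta Z_1)\,dx
 =\frac12\int_{\R^d}aU\,(P_\ell U-\phi_h*P_\ell U)\,d\xi+O(\omega h^{1+\sigma}).
$$
By Lemma~\ref{lem:Tangential}, omitting $P_\ell$ changes the integral on the
right by at most
$\|aU-\phi_h*(aU)\|\,\|U-P_\ell U\|\ls h^\sigma\ell^\tau$. Finally,
\begin{align*}
 \int_{\R^d}aU(U-\phi_h*U)\,d\xi
 &=\frac12\int\phi_h(s)\int_{\R^d}\delta_s(aU)\,\delta_sU\,d\xi\,ds\\
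 &\ge c\int\phi_h(s)\|\delta_sU\|^2ds-Ch^2 .
\end{align*}
Together with \eqref{eq:Upper}, this proves \eqref{eq:NormalEst}.

\smallskip\noindent{\it Step 4: improving the exponent.}
Let $\sigma_*$ be the supremum of the $\sigma\ge0$ with $y\in H^{2+\sigma}(\O)$,
and suppose that $\sigma_*<\tau$. Fix $\theta\in(\sigma_*/\tau,1)$ and take
$\ell=h^\theta$. The three powers of $h$ in \eqref{eq:NormalEst} have the
exponents
$$
 2\theta\tau,\qquad\sigma+\theta\tau,\qquad
 2\sigma+\tfrac12(1-\theta)(1-\sigma)-\epsilon .
$$
All of them exceed $2\sigma_*$ if $\epsilon$ is small and $\sigma<\sigma_*$ is
close to $\sigma_*$ (we take $\sigma=0$ if $\sigma_*=0$). Thus, for some
$\sigma_1\in(\sigma_*,\tau)$, Plancherel's theorem and
Lemma~\ref{lem:Tangential} give
$$
 Y\in H^{2+\sigma_1}(\R_+;L_2(\R^{d-1}))\cap
 L_2(\R_+;H^{2+\sigma_1}(\R^{d-1}))=H^{2+\sigma_1}(\HH).
$$
Interior charts are covered by Lemma~\ref{lem:Tangential}. Hence
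$y\in H^{2+\sigma_1}(\O)$, which contradicts the definition of $\sigma_*$.
\end{proof}

\subsection{Concrete Regularity Estimates}
We now alternate between the estimates for the multiplier and those for the
state. By \eqref{eq:Av1} with $q=2$, we always have
\begin{equation}\label{eq:LambdaM}
 \Lambda(\ell)\ls\ell^2(1+M(\ell)).
\end{equation}

\begin{lemma}\label{lem:M}
Every $\gamma\in(0,\frac12]$ is admissible, $y\in H^{5/2-\epsilon}(\O)$, and
\begin{equation}\label{eq:M}
 M(h)\ls h^{-(d-1)/2-\epsilon}.
\end{equation}
\end{lemma}
\begin{proof}
Let $d=3$ and let $\gamma$ be admissible. Since $F\in L_6(\O)$, we have
$A_ru\ls r^{-1-\gamma}$. So \eqref{eq:Ball} gives
$\nu(B_{2h}(x))\ls h^{(1-\gamma)(1-3\gamma)}$. As $\nu$ is finite,
\begin{equation}\label{eq:M3}
 M(h)\ls\big(h^{-3}\max_Q\nu(Q)\big)^{1/2}\ls h^{-1-2\gamma_1},\qquad
 \gamma_1=\gamma-\tfrac34\gamma^2 .
\end{equation}
By \eqref{eq:LambdaM}, Lemma~\ref{lem:Tangential} applies in every chart with
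$\tau=\frac12-\gamma_1$. For $0<\sigma<\tau$, the embedding
$H^\sigma(\R^2)\subset L_{2/(1-\sigma)}(\R^2)$ and H\"older's inequality in
$\xi'$ yield $\|D^2y\|_{L_2(B_r(x))}\ls r^\sigma$. Thus every number in
$(\gamma_1,\frac12]$ is admissible. The infimum $\gamma_*$ of the admissible
numbers therefore satisfies $\gamma_*\le\gamma_*-\frac34\gamma_*^2$, that is,
$\gamma_*=0$. Now \eqref{eq:M} follows from \eqref{eq:M3}, and
$y\in H^{5/2-\epsilon}(\O)$ follows from \eqref{eq:LambdaM} and
Lemma~\ref{lem:Normal}.

Let $d=2$. Then every $\gamma$ is admissible and $M(h)\ls h^{-1}$. By
\eqref{eq:LambdaM} and Lemma~\ref{lem:Normal} with $\tau=\frac12$, we have
$y\in H^{5/2-\epsilon}(\O)$ and hence $u\in H^{1/2-\epsilon}(\O)$. Suppose that
$M(r)\ls r^{-a}$ with $a\ge\frac12$. Then
$\int A_ru\,d\nu\ls r^{1/2-a-\epsilon}$ by \eqref{eq:Av2}, and \eqref{eq:Ball}
with small $\gamma$ gives
$$
 M(h)^2\le h^{-2}\int\nu(B_{2h}(x))\,d\nu(x)
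 \ls h^{-1-\epsilon}\sum_{ch\le r\le C}\int A_ru\,d\nu
 \ls h^{-1/2-a-2\epsilon}.
$$
So $a$ can be replaced by $\frac a2+\frac14+\epsilon$. Iteration from $a=1$
proves \eqref{eq:M}.
\end{proof}

\begin{theorem}\label{thm:Main}
Let $\O\subset\R^d$ $(d=2,3)$ be a bounded $C^\infty$ domain, and assume
\eqref{eq:Data} and \eqref{eq:Slater}. For $2\le s<3-\frac{d-1}{2p}$, the
solution of \eqref{eq:OCP}--\eqref{eq:Constraints} satisfies
$$
 (\bar y,\bar u)\in H^s_{\rm loc}(\O)\times H^{s-2}_{\rm loc}(\O).
$$
If $d=2$ or $p=2$, then $(\bar y,\bar u)\in H^s(\O)\times H^{s-2}(\O)$.
\end{theorem}
\begin{proof}
Since $y_0$ is smooth and $\bar u=-(\Delta\bar y+f)$, it suffices to consider
$y$. Suppose that $y$ is of class $H^{2+\sigma}$ near $\supp\eta$, with
$0\le\sigma<(d-1)/2$. Apply \eqref{eq:Av1} with $q=p$ to the derivatives of
$\bpsi$, and apply \eqref{eq:Av2} to the derivatives of $y$ multiplied by a
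cutoff function. By \eqref{eq:M},
\begin{equation}\label{eq:Final}
 \Lambda(\ell)\ls\ell^{2-(d-1)/p-\epsilon}+\ell^{2+\sigma-(d-1)/2-\epsilon}.
\end{equation}

If $d=2$, Lemma~\ref{lem:M} allows any $\sigma<\frac12$ in every chart. Hence
$\Lambda(\ell)\ls\ell^{2-1/p-\epsilon}$, and Lemma~\ref{lem:Normal} gives the
assertion.

If $d=3$, the global assertion for $p=2$ is contained in Lemma~\ref{lem:M}. For
general $p$, \eqref{eq:Final} and Lemma~\ref{lem:Tangential} show that
$y\in H^{2+\sigma}_{\rm loc}(\O)$ implies $y\in H^{2+\sigma_1}_{\rm loc}(\O)$ for
all $\sigma_1<\min(1-\frac1p,\frac{1+\sigma}2)$. Starting from $\sigma=0$, we
reach any exponent below $1-\frac1p$ in finitely many steps.
\end{proof}

\begin{corollary}\label{cor:H2}
Let $\O$ be a bounded $C^\infty$ domain, $f\in H^1(\O)$ and
$\bPsi\in[H^2(\O)]^d$, and assume \eqref{eq:Slater}. Then
$\bar y\in H^{11/4-\epsilon}(\O)$ if $d=2$, and
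$\bar y\in H^{5/2-\epsilon}(\O)$ if $d=3$.
\end{corollary}

\section{Sharpness of the Exponent}\label{sec:Example}
We construct an exact solution whose multiplier lies on thin tubes around a
segment and oscillates along them.

\subsection{An Example}
Write $x=(x_1,x')$, and let $\Delta'$ be the Laplacian in $x'\in\R^{d-1}$. All
derivatives in this section are taken in $x$. After a translation, the closure
of a cube $D=(-a,a)^d$ lies in $\O$. Choose nonnegative
$\chi_0,\chi_1\in C_c^\infty(-a,a)$ with $\chi_0\not\equiv0$ and $\chi_1=1$ near
$\supp\chi_0$, and a nonzero $\zeta\in C_c^\infty(\{1<|x'|<2\})$. Put
$$
 \theta=\frac{3-d}2+\frac{d-1}{2p}\in(0,1),\qquad r_k=2^{-k},
$$
where $k$ runs over the positive integers with $4r_k<a$, and define
$$
 q_k=k^{-2}r_k^{5-d}\,\chi_0(x_1)\cos(x_1/r_k^\theta)\,\zeta(x'/r_k),\qquad
 v_k=\p_1q_k .
$$
The supports of the $q_k$ are disjoint and have volume $O(r_k^{d-1})$, and
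$$
 |\p_1^j\p_{x'}^\alpha q_k|\ls k^{-2}r_k^{5-d-j\theta-|\alpha|}.
$$
Using interpolation for noninteger $s$, we deduce that
\begin{gather}
 \|v_k\|_{C^1}+\|\p_1v_k\|_{W^{2,p}}\ls k^{-2},\qquad
 |\Delta^2q_k|\le C_1k^{-2}r_k^{1-d},\label{eq:Ex1}\\
 \|v_k\|_{H^s(\R^d)}\ls k^{-2}r_k^{s_p-s}\qquad(0\le s\le2).\label{eq:Ex2}
\end{gather}
For large $k$ the derivative of the cosine dominates in $v_k$, so that
\begin{equation}\label{eq:Ex3}
 \|\Delta'v_k\|_{L_2}\ge c\,k^{-2}r_k^{s_p-2}.
\end{equation}

Let $m(x')=C_1k^{-2}r_k^{1-d}$ for $r_k<|x'|<2r_k$, and $m=0$ elsewhere. Then
$m\in L_1(\R^{d-1})$. By \eqref{eq:Ex1},
$$
 \mu=\chi_1(x_1)m(x')+\sum_k\Delta^2q_k
$$
is a nonnegative integrable function with compact support in $D$.

The operator $(\Delta')^2$ has the fundamental solution $\Gamma=|x'|^3/12$ if
$d=2$, and $\Gamma=|x'|^2\log|x'|/(8\pi)$ if $d=3$. In both cases
$\Gamma\in C^1\cap W^{2,p}_{\rm loc}$, because $p<\infty$. Let
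$v=\chi_2\,(\Gamma*m)$, where $\chi_2\in C_c^\infty((-a,a)^{d-1})$ equals $1$
near $\supp m$. Then $v\in C^1\cap W^{2,p}$, and $(\Delta')^2v-m$ is smooth. We
set
$$
 \bar y=\chi_1'(x_1)v(x')+\sum_kv_k .
$$
By \eqref{eq:Ex1} and \eqref{eq:Ex2}, $\bar y\in C^1\cap H^2$ has compact support
in $D$, and $\p_1\bar y\in W^{2,p}$. In the sense of distributions,
\begin{equation}\label{eq:ExPDE}
 \Delta^2\bar y=\p_1\mu+g,\qquad
 g=\chi_1'\,[(\Delta')^2v-m]+2\chi_1'''\Delta'v+\chi_1^{(5)}v\in L_2 .
\end{equation}
Finally, let $\chi_3\in C^\infty(\R^d)$ vanish on $\bar D$ and be positive
elsewhere. The data are
\begin{equation}\label{eq:ExData}
\begin{gathered}
 f=0,\qquad y_d=\bar y+\beta g,\\
 \Psi_1=\p_1\bar y+\chi_3,\qquad
 \Psi_i=1+\max|\nabla\bar y|\quad(i\ge2).
\end{gathered}
\end{equation}

\subsection{Properties of the Example}
\begin{theorem}\label{thm:Sharp}
Let $\O\subset\R^d$ $(d=2,3)$ be a bounded $C^\infty$ domain, $2\le p<\infty$ and
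$\beta>0$. The data \eqref{eq:ExData} satisfy \eqref{eq:Data} and
\eqref{eq:Slater}, and $\bar y$ is the corresponding optimal state. It does not
belong to $H^s_{\rm loc}(\O)$ for any $s>3-\frac{d-1}{2p}$. In particular
$\bar y\notin H^3_{\rm loc}(\O)$.
\end{theorem}
\begin{proof}
By construction, \eqref{eq:Data} holds and $\bar y\in K$. Let
$z_0\in C_c^\infty(\O)$ equal $-x_1$ near $\bar D$. For small $t>0$, the $C^1$
function $\bar y+tz_0$ satisfies all the constraints strictly on $\bar\O$. A
mollification of it gives \eqref{eq:Slater}.

Let $z\in K$, so that $\p_1(z-\bar y)\le0$ in $D$. Mollifications $z_n$ of
$z-\bar y$ converge in $H^2_{\rm loc}(D)$ and satisfy $\p_1z_n\le0$ on
$\supp\mu$ for large $n$. Since $\bar y$, $\mu$ and $g$ have compact support in
$D$, \eqref{eq:ExPDE} gives
$$
 \int_D(\Delta\bar y\,\Delta z_n-gz_n)\,dx=-\int_D\mu\,\p_1z_n\,dx\ge0 .
$$
In the limit we obtain \eqref{eq:VI}. Hence $\bar y$ is the optimal state.

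Suppose that $\bar y\in H^s_{\rm loc}(\O)$ with $s_p<s\le3$. Then
$\bar y\in H^s(\R^d)$. As $\bar y=v_k$ on $\supp v_k$, the estimates
\eqref{eq:Ex2} and \eqref{eq:Ex3} imply, for large $k$,
$$
 k^{-4}r_k^{2s_p-4}\ls\|\Delta'v_k\|_{L_2}^2
 =\int_{\R^d}\bar y\,(\Delta')^2v_k\,dx
 \ls\|v_k\|_{H^{4-s}}\ls k^{-2}r_k^{s_p+s-4}.
$$
Thus $k^{-2}\ls2^{-k(s-s_p)}$, which is false as $k\to\infty$.
\end{proof}

\begin{remark}\rm
The construction takes place in the interior of $\O$. It therefore applies
without change to bounded convex domains, which are also considered in
\cite[Section~5]{BSW}.
\end{remark}

\section{Concluding Remarks}\label{sec:Conclusions}
For the data proposed in \cite{BSW}, the $H^3$ regularity of the optimal state
does not extend to two or three dimensions. On smooth domains and under the
Slater condition, its place is taken by Corollary~\ref{cor:H2}, in which the
numbers $11/4$ and $5/2$ cannot be increased.

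Several cases are not decided here. One is the endpoint $s=s_p$. Another is the
regularity at the boundary for $d=3$ and $p>2$, where we obtain only
$H^{5/2-\epsilon}(\O)$. For $\bPsi\in[W^{2,\infty}(\O)]^d$,
Theorem~\ref{thm:Main} gives $H^{3-\epsilon}(\O)$ if $d=2$ and
$H^{3-\epsilon}_{\rm loc}(\O)$ if $d=3$, but its proof does not reach $H^3$. We
have not treated nonsmooth convex domains in Theorem~\ref{thm:Main}, or finite
element approximations. Since the error analysis in \cite{BSW} uses the
structure of the multiplier as well as the regularity of the state, the bound
\eqref{eq:M} may be useful for the latter.

\end{document}
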